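# Computing the Distribution of the Hypervolume Improvement: An Algorithm with Exponent $m-1$ and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective Bayesian optimization rates a candidate solution by a statistic of its hypervolume improvement under a Gaussian prediction. Fast algorithms exist for the mean. The distribution function has so far been calculated for two objectives, from a quadratic number of cells.

For every fixed number $m\ge2$ of independent Gaussian objectives and a front of $n$ points, this paper computes a value of the distribution function to $b\ge\log_2 n$ bits in time $n^{m-1}b^{O(1)}$. Three lower bounds, all for inverse polynomial error, accompany the algorithm. For every $m\ge4$, the exponent $m-1$ is optimal among combinatorial algorithms under the combinatorial clique hypothesis. For unrestricted algorithms, the exponent is $(1-o(1))m$ under the Strong Exponential Time Hypothesis. For $m=3$, the problem is at least as hard as 3SUM.

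The first two bounds hold for the expectation of every non-polynomial function of the improvement that has at most polynomial growth. Polynomials behave differently. The variance can be computed with exponent $\lfloor m/2\rfloor$. If hypercliques can be counted polynomially faster than by exhaustive search, then the $p$-th moment can be computed with exponent $(1-c_p)m$ for some $c_p>0$.

## 1 Introduction

When several conflicting objectives are expensive to evaluate, a statistical model is often used to decide where to evaluate next. The model predicts the objective vector of a candidate as a Gaussian random vector. The volume that this vector would add to the region dominated by the current front is the *hypervolume improvement* (HI). It is a random variable, and an infill criterion has to condense it into one number.

The usual choice is the mean, called the expected hypervolume improvement (EHVI) [2]. The mean does not distinguish a reliable small gain from an unlikely large one. For that purpose one needs the probability of exceeding a threshold [3], a higher moment, or the expectation of a nonlinear utility.

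Hupkens, Emmerich and Deutz [1] computed the EHVI by dividing the objective space into about $n^m$ cells, on each of which the improvement is multilinear. They reached $O(n^2)$ time for two objectives and $O(n^3)$ for three, and conjectured $O(n^m)$ in general. Later algorithms avoid the grid and have much smaller exponents, but they rely on the linearity of the mean. This leaves the question of which other criteria can avoid the grid.

The table lists the exponents of $n$ obtained here. The hypotheses are stated in Section 2.2. The lower bounds concern additive error $n^{-C}$ for large constants $C$.

| Criterion | Upper bound | Combinatorial lower bound ($m\ge4$, clique hypothesis) | General lower bound (SETH) |
|---|---|---|---|
| Mean (known [5, 7]) | $\max(1,m/3)$ | | |
| Variance | $\lfloor m/2\rfloor$ | | |
| $p$-th moment, assuming (H) | $(1-c_p)m$ | | |
| $\Pr[\mathrm{HI}>\delta]$ | $m-1$ | $m-1$ | $(1-o(1))m$ |
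| $\mathbb E\sqrt{\mathrm{HI}}$, $\mathbb E\log(1+\mathrm{HI})$, $\mathbb E e^{-\mathrm{HI}}$ | $m$ | $m$ | $(1-o(1))m$ |

Sections 2 and 3 give definitions and earlier work. Section 4 develops the algorithm for the distribution. Section 5 proves the lower bounds for four or more objectives, and Section 6 treats three objectives. Section 7 deals with moments, and Section 8 lists open problems.

## 2 Preliminaries

All $m$ objectives are maximized, and the reference point is the origin. For a set $P\subset\mathbb R_{>0}^m$ of $n$ points, let $\mathrm{DomSet}(P)$ be the union of the boxes $[0,p]$, $p\in P$. Define
$$\mathrm{HI}(y,P)=\mathrm{Vol}\big([0,y]\setminus \mathrm{DomSet}(P)\big),$$
with value $0$ if some $y_j\le0$. This function is nondecreasing in each $y_j$. Dominated points of $P$ do not affect it and can be removed in near-linear time [18], so we allow them.

### 2.1 Criteria Based on the Hypervolume Improvement

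The prediction $Y$ has independent normal coordinates with means $\mu_j$ and standard deviations $\sigma_j>0$.

**Definition 1.** A *utility* is a Borel function $u:[0,\infty)\to\mathbb R$ with $|u(t)|\le C(1+t)^C$ for some $C$. It is *non-polynomial* if no polynomial agrees with it almost everywhere on $(0,\infty)$.

The utility $u(t)=t$ gives the EHVI. The indicator of $t>\delta$ gives the tail of the distribution, and it is non-polynomial for $\delta>0$.

**Problem 1.** Fix $m$ and $u$. Given $P$, $\mu$ and $\sigma$, how fast can $\mathbb E\,u(\mathrm{HI}(Y,P))$ be computed with additive error at most $2^{-b}$?

Input numbers are multiples of $2^{-b}$ of absolute value at most $2^b$, where $b\ge\log_2 n$. Time is measured on a word RAM, so special functions are not available at unit cost. We write $O^*(T)$ for $T\,b^{O(1)}$, and $\tilde O$ hides logarithmic factors. Constants may depend on $m$, $u$ and other fixed parameters.

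### 2.2 Complexity Assumptions

The *Strong Exponential Time Hypothesis* (SETH) [12] says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

The *combinatorial clique hypothesis* says that, for all $K\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $K$-clique among $\nu$ vertices in time $O(\nu^{K-\varepsilon})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and related methods. Our reductions are precise statements that do not depend on this term. Neither they nor the algorithms of Section 4 use such methods.

In *3SUM* [14], one is given three sets of at most $n$ integers of absolute value $n^{O(1)}$. The question is whether one element can be picked from each so that the sum is zero.

One upper bound, Theorem 5(b), uses the following assumption.

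> **(H)** For each $p\ge3$ there is an $\varepsilon_p\in(0,1]$ such that the $p$-cliques of a $p$-partite $(p-1)$-uniform hypergraph with parts of size $K$ can be counted in time $O(K^{p-\varepsilon_p})$.

A recent preprint of Fischer [11] refutes the hyperclique hypothesis by a fast evaluation of the polynomial that counts such cliques. We have not verified that work and keep (H) explicit.

## 3 Related Work

Box decompositions give the EHVI in $O(n\log n)$ operations for $m\le3$, and from $O(n^{\lfloor m/2\rfloor})$ boxes in general [4]. Deng et al. [5] showed that the EHVI is an ordinary hypervolume improvement after a change of coordinates; see also [6]. With Chan's algorithm [7], this gives $\tilde O(n^{m/3})$ operations for $m\ge4$.

Wang, Yang and Affenzeller [3] derived the distribution of the improvement for two objectives and used it as an infill criterion. Their formula sums numerically evaluated integrals over a quadratic number of cells. We know of no earlier algorithm for $m\ge3$ whose cost is polynomial in $n$ and in the number of correct digits. Volumes of semi-algebraic sets can be computed to high precision through differential equations [19]. Our cell integration is more elementary, because the coefficients in the decomposition of [1] are nonnegative.

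Chan [8] reduced clique detection to Klee's measure problem. Bringmann [9] reduced that problem to the hypervolume by doubling the dimension, and further lower bounds appear in [10]. Our construction also pairs coordinates. However, a coordinate can hold a variable in one part of the front and be auxiliary in another, so no factor two is lost. Grouping SAT variables into blocks is standard, as in [13]. The conversion of interval conditions into joins in Section 7 is related to [17].

## 4 Calculating the Distribution of the Hypervolume Improvement

The algorithm visits the cells crossed by the surface $\mathrm{HI}=\delta$. We first describe the improvement within a cell and then show how to integrate over the part of a cell above this surface.

### 4.1 The Improvement within a Cell

The axis-parallel hyperplanes through the points of $P$ divide the positive orthant into cells. The following decomposition is due to [1].

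**Lemma 1.** On a cell with lower corner $l$,
$$\mathrm{HI}(y,P)=\sum_{S\subseteq\{1,\dots,m\}}c_S\prod_{j\in S}(y_j-l_j),\qquad c_S\ge0 .$$

*Proof.* Cut $[0,y]$ at $l$ into $2^m$ boxes. Consider the box in which $z_j>l_j$ holds exactly for $j\in S$. No point of $P$ has its $j$-th coordinate strictly between $l_j$ and $y_j$. Hence, in the interior of this box, domination does not depend on the coordinates in $S$. The non-dominated volume is the product of the lengths $y_j-l_j$, $j\in S$, and a cross-section $c_S\ge0$ that does not depend on $y$. ∎

### 4.2 Integration over Part of a Cell

**Lemma 2.** Fix $d$. Let $q$ be a multilinear polynomial in $d$ variables with nonnegative coefficients, $w$ a polynomial in dense representation, $B\subset[0,\infty)^d$ a bounded box, and $\delta$ a number. If all data are rational, then
$$\int_{B\cap\{q>\delta\}}w$$
can be computed with error $2^{-\beta}$ in time polynomial in $\beta$ and the input length $s$.

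*Proof.* We use induction on $d$. The case $d=0$ is a comparison.

Write $B=B'\times[t_0,t_1]$ and $q(x,t)=a(x)t+c(x)$. The polynomials $a$, $q_0=q(\cdot,t_0)$ and $q_1=q(\cdot,t_1)$ are multilinear with nonnegative coefficients, and $q_0\le q_1$ on $B'$. With $W(x,t)=\int_t^{t_1}w(x,t')\,dt'$, the integral equals
$$\int_{B'\cap\{q_0>\delta\}}W(x,t_0)\,dx+\int_{B'\cap\{q_0\le\delta<q_1\}}W(x,\psi(x))\,dx,\qquad \psi=\frac{\delta-c}{a}.$$
The first term is an instance in dimension $d-1$. The second is absent if $a\equiv0$. Otherwise $\psi\in[t_0,t_1]$ on its domain, and we replace $\psi$ by polynomials.

Let $\beta'$ be an integer to be chosen. Discard the part of $B'$ where some coordinate is below $2^{-\beta'}$, and cut the rest at the powers of two. This gives $(s+\beta')^{O(1)}$ boxes. On each of them, every monomial varies by a factor of at most $2^d$. Since the coefficients are nonnegative,
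$$2^{-d}A\le a\le A,$$
where $A>0$ is the value of $a$ at the upper corner. For $K=2^d\beta'$, the polynomial
$$\psi_K=\frac{\delta-c}{A}\sum_{i<K}\Big(1-\frac aA\Big)^i=\psi\cdot\Big(1-\big(1-\tfrac aA\big)^K\Big)$$
satisfies $0\le\psi_K\le\psi$ and $\psi-\psi_K\le t_1e^{-\beta'}$ on the domain of integration.

The side lengths of $B'$, and the values of $W$ and $\partial_tW$ on $B'\times[0,t_1]$, are bounded by $2^{s^{O(1)}}$. Thus some $\beta'=\beta+s^{O(1)}$ makes the errors from discarding and replacing smaller than $2^{-\beta-1}$ in total.

The polynomial $W(x,\psi_K(x))$ has polynomial length because $d$ is fixed. The indicator of the domain is $1[q_1>\delta]-1[q_0>\delta]$, so each box gives two instances in dimension $d-1$. We divide the remaining error equally among all instances. Their number and length are polynomial, and the recursion has constant depth. ∎

### 4.3 The Algorithm and its Complexity

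**Theorem 1.** For every fixed $m\ge2$ and input $\delta\ge0$, the probability $\Pr[\mathrm{HI}(Y,P)>\delta]$ can be computed deterministically with error $2^{-b}$ in time $O^*(n^{m-1})$.

*Proof.* **The density.** Let $C$ be a large constant. For an integer $R=O(\sqrt b)$, the vector $Y$ lies outside $Q=\prod_j[\mu_j-R\sigma_j,\mu_j+R\sigma_j]$ with probability at most $2^{-Cb}$. On $Q$, the exponent of the Gaussian density is $O(b)$ in absolute value. Taylor expansion therefore gives a rational polynomial $w$ of degree $O(b)$ that approximates the density on $Q$ within $2^{-Cb}$. It suffices to integrate $w$ over $Q\cap\{\mathrm{HI}>\delta\}$. Close the grid by one hyperplane beyond $Q$ and $P$ in each direction, so that each axis has at most $n+1$ intervals.

**Values at grid vertices.** We use the height array of [1]. For a cell $a$ of the grid in the first $m-1$ coordinates, let $H(a)$ be the largest $p_m$ among points whose projection weakly dominates the upper corner of $a$. Put $H(a)=0$ if there is none. Taking suffix maxima along each axis fills the array in time $O^*(n^{m-1})$. For a grid vertex $v=(v',v_m)$,
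$$\mathrm{HI}(v,P)=\sum_{a\subseteq[0,v'],\ H(a)\le v_m}\mathrm{Vol}(a)\,\big(v_m-H(a)\big).$$
This consists of two dominance sums over $O(n^{m-1})$ weighted points. A range tree [18] is built in time $O^*(n^{m-1})$ and returns each sum in time $O^*(1)$. The $2^m$ corner values of a cell determine its coefficients in Lemma 1.

**The crossed cells.** Call a cell with lower corner $l$ and upper corner $v$ *empty* if $\mathrm{HI}(v,P)\le\delta$, *full* if $\mathrm{HI}(l,P)>\delta$, and *mixed* otherwise. Group the cells into diagonals, whose index vectors differ by multiples of $(1,\dots,1)$. Along a diagonal, the upper corner of one cell is the lower corner of the next. By monotonicity, a diagonal contains at most one mixed cell. There are at most $m(n+1)^{m-1}$ diagonals.

In each column along the last axis, the empty cells come first, then the mixed cells, then the full cells. Two binary searches find these ranges. The full cells of a column form a box, and we integrate $w$ over its intersection with $Q$ directly. For each mixed cell, we apply Lemma 2 to its intersection with $Q$, in the coordinates $y-l$. Each of the $O(n^{m-1})$ integrals is needed to $O(b)$ bits. ∎

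For two objectives the time is near-linear, and for three it is near-quadratic. Smooth utilities can be handled by visiting all cells.

**Theorem 2.** For fixed $m\ge2$ and $u(t)=\sqrt t$, $\log(1+t)$ or $e^{-t}$, Problem 1 can be solved in time $O^*(n^m)$.

*Proof.* Use $Q$, $w$ and the cell coefficients from above. Since $\mathbb E\,u(\mathrm{HI})^2\le2^{O(b)}$, the complement of $Q$ is negligible for large $C$. So are the strips $y_j-l_j<2^{-Cb}$ of the cells. Cut the remainder of each cell where some $y_j-l_j$ is a power of two.

By Lemma 1, on each of the resulting $b^{O(1)}$ boxes the improvement either vanishes or lies in an interval $[2^{-m}t,t]$ with $|\log t|=O(b)$. Each listed utility is analytic in the right half-plane and satisfies $|u(z)|\le1+|z|$ there. Its Taylor series at $t$ therefore converges on this interval with ratio $1-2^{-m}$, and $O(b)$ terms suffice. It remains to integrate a polynomial over a box. ∎

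## 5 Lower Bounds for Four or More Objectives

We encode constraints as small additive changes of the improvement. A nonlinear utility multiplies these changes, and a finite difference isolates the product of all of them.

Throughout this section, $k\ge2$ and $m\ge2k$ are fixed, and $N$ is a large power of two.

### 5.1 Adding Prescribed Terms to the Improvement

Divide $[1,1+1/N]$ into $2N$ intervals of length $\zeta=1/(2N^2)$. For $x\in[N]=\{1,\dots,N\}$, let $h_x$ be the piecewise linear hat of height one on the $x$-th pair of intervals. For $A\subseteq[N]$, put $h_A=\sum_{x\in A}h_x$. A *term of type $S$*, where $S$ is a set of $k$ coordinates, is a function
$$T(y)=\prod_{j\in S}h_{A_j}(y_j).$$

**Lemma 3.** Let $T_1,\dots,T_L$ be terms, where $L$ is a power of two, and put $\eta=1/N$. There are a number $\tau$ with $(NL)^{-O(1)}\le\tau\le1/(NL)$ and point sets $P_I$, $I\subseteq[L]$, such that on $[\eta,2]^m$:

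1. $\mathrm{HI}(y,P_I)=\mathrm{HI}(y,P_\emptyset)+\tau\sum_{i\in I}T_i(y)$;
2. $\mathrm{HI}(y,P_\emptyset)=y_1\cdots y_m+O(1/N)$;
3. if no type contains $m$, then $\mathrm{HI}(y,P_\emptyset)$ is affine in $y_m$.

Each $P_I$ has $O(NL)$ points with $O(\log NL)$ bits and can be constructed in time $\tilde O(NL)$.

*Proof.* **Separating the types.** Call a coordinate of $z\in[0,2]^m$ *large* if it exceeds $\eta$. For every set of $k-1$ coordinates, insert the point that equals $2$ on this set and $\eta$ elsewhere. These points dominate every $z$ with fewer than $k$ large coordinates.

Every other point will belong to a type $S$ and be at most $\eta$ outside $S$. Hence no $z$ with more than $k$ large coordinates is dominated. If the set of large coordinates of $z$ is $S$, only points of type $S$ can dominate it. We may therefore treat each type separately.

**Slots.** Fix a set $S^*$ of $k$ coordinates disjoint from $S$, and a bijection $j\mapsto j^*$ from $S$ to $S^*$. All points of type $S$ equal $\eta$ outside $S\cup S^*$.

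Put $M=2^{k-1}L$ and $\theta=\eta/M$. For $0\le i<M$, a *slot* is the cube $(o,o+\theta\mathbf 1]$ in the coordinates $S^*$, where
$$o=(i\theta,\ (M-1-i)\theta,\ 0,\dots,0).$$
The box $[0,o+\theta\mathbf 1]$ meets no other slot.

For each slot in use and each $j\in S$, insert a point that equals $2$ on $S$ and $o+\theta\mathbf 1$ on $S^*$, except that coordinate $j^*$ is $o_{j^*}$. Omit it if this value is zero. Up to a null set, these points cover the part of $[0,o+\theta\mathbf 1]$ outside the slot, and they cover nothing inside it.

Now let $\gamma_j:(\eta,2]\to(0,1)$, $j\in S$, be nondecreasing step functions. For each step of $\gamma_j$, with right end $\xi$ and value $g$, insert the point with

- coordinate $j$ equal to $\xi$, and the other coordinates in $S$ equal to $2$;
- coordinate $j^*$ equal to $o_{j^*}+\theta(1-g)$, and the other coordinates in $S^*$ as in $o+\theta\mathbf 1$.

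These points enlarge the dominated region only over their own slot. There, $z$ is non-dominated exactly when $z_{j^*}>o_{j^*}+\theta(1-\gamma_j(z_j))$ for every $j\in S$. For $y\in[\eta,2]^m$, the slot thus contributes
$$\eta^{m-2k}\theta^k\prod_{j\in S}\int_\eta^{y_j}\gamma_j(t)\,dt\tag{1}$$
to the improvement.

**Choosing the step functions.** Put $\kappa=1/(16N)$. Let $\gamma$ start at $1/4$ and rise by $2\kappa$ at each of the $2N+1$ division points of $[1,1+1/N]$. The function $\kappa\zeta h_A'$ takes values in $\{0,\pm\kappa\}$ and jumps only at these points. Hence both functions $\gamma\pm\kappa\zeta h_A'$ are nondecreasing with values in $(0,1)$.

Give a term $T_i$ of type $S$ one slot for each sign vector $s\in\{\pm1\}^S$ with product $+1$. In that slot, use $\gamma_j=\gamma$ if $i\notin I$, and $\gamma_j=\gamma+s_j\kappa\zeta h_{A_j}'$ if $i\in I$. Put $G(t)=\int_\eta^t\gamma$. A product of signs over a nonempty proper subset of $S$ sums to zero over these vectors, so
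$$\sum_s\prod_{j\in S}\big(G(y_j)+s_j\kappa\zeta h_{A_j}(y_j)\big)=2^{k-1}\Big(\prod_{j\in S}G(y_j)+(\kappa\zeta)^kT_i(y)\Big).$$
With (1), this proves the first claim for $\tau=2^{k-1}\eta^{m-2k}(\theta\kappa\zeta)^k$.

Every point lies in $[0,2]^m$ and has a coordinate at most $\eta$. The dominated volume is therefore $O(1/N)$, which is the second claim. If no type contains $m$, then every last coordinate is at most $\eta$ or equal to $2$, which gives the third. Each slot uses $O(N)$ points. ∎

### 5.2 Testing Constraints by Finite Differences

A *condition* on $x\in[N]^d$ has the form "$x_j\in A_j$ for all $j\in S$", with $|S|=k$. Conditions on fewer coordinates are padded with $A_j=[N]$. A *constraint* is a disjunction of conditions.

For a non-polynomial utility $u$, set
$$d=\begin{cases}m&\text{if }u\text{ is infinitely differentiable on }(0,\infty),\\ m-1&\text{otherwise.}\end{cases}\tag{2}$$

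**Lemma 4.** Fix $p$. Suppose $p$ constraints on $[N]^d$ contain $L\le N^{O(1)}$ conditions in total. Whether they have a common solution can be decided from $(\log N)^{O(1)}$ instances of Problem 1, each with $O(NL)$ points and $b=O(\log N)$. The additional time is $\tilde O(NL)$.

*Proof.* Each condition defines a term. Let $V_i\ge0$ be the sum of the terms of the $i$-th constraint.

Suppose that $V_1(y)\cdots V_p(y)>0$. Choose $x_j$ to be the index of the hat that is positive at $y_j$, or arbitrarily if there is none. Then $x$ is a solution. Conversely, if $x$ is a solution, then every $V_i$ is at least $2^{-k}$ on the box where $h_{x_j}(y_j)\ge1/2$ for all $j\le d$.

Give $Y_1,\dots,Y_d$ mean $1$ and standard deviation $1/N$. The box just described has probability $\Omega(N^{-d})$. It lies in the event $\mathcal E$ that $|Y_j-1|\le N^{-1/2}$ for all $j\le d$.

Apply Lemma 3, padding the list with zero terms. For $J\subseteq[p]$, let $P^J$ be the set in which the terms of the constraints in $J$ are switched on. We compute
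$$\Delta=\sum_{J\subseteq[p]}(-1)^{p-|J|}\,\mathbb E\,u\big(\mathrm{HI}(Y,P^J)\big).$$
For smooth $F$ and $v_i\ge0$, we have the identity
$$\sum_{J\subseteq[p]}(-1)^{p-|J|}F\Big(t+\sum_{i\in J}v_i\Big)=\int_0^{v_1}\!\!\cdots\!\int_0^{v_p}F^{(p)}(t+s_1+\dots+s_p)\,ds.\tag{3}$$

Two observations apply to both cases of (2). Scaling one objective by a fixed dyadic number $\lambda>0$ replaces $u(t)$ by $u(\lambda t)$. Also, by polynomial growth and the Cauchy–Schwarz inequality, events of probability $N^{-\omega(1)}$ contribute only $N^{-\omega(1)}$ to $\Delta$. The complement of $\mathcal E$ is such an event.

**Smooth utilities.** After scaling, $u^{(p)}(1)\ne0$. On $\mathcal E$, all the improvements equal $1+O(N^{-1/2})$. Applying (3) with $v_i=\tau V_i(Y)$ gives
$$\Delta=(D+o(1))\,\tau^p\,\mathbb E\big[1_{\mathcal E}V_1\cdots V_p\big]\pm N^{-\omega(1)},\tag{4}$$
where $D=u^{(p)}(1)$.

**Other utilities.** Here the last objective is used to smooth $u$. Extend $u$ by zero to negative arguments, and put $u_\sigma(t)=\mathbb E\,u(t+\sigma Z)$ with $Z$ standard normal.

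The $p$-th distributional derivative of $u$ does not vanish on $(0,\infty)$. After scaling, there is thus a smooth $\chi$ supported in $(3/4,5/4)$ with $\int u\chi^{(p)}\ne0$. As $\sigma\to0$, the integral $\int u_\sigma^{(p)}\chi$ tends to $(-1)^p\int u\chi^{(p)}$. Hence there is a constant $c_0>0$ with
$$\max_{[3/4,5/4]}|u_\sigma^{(p)}|\ge2c_0\quad\text{for all small }\sigma.$$
For bounded $t$, differentiating the Gaussian kernel shows that both partial derivatives of $u_\sigma^{(p)}(t)$, in $t$ and in $\sigma$, are $O(\sigma^{-p-1})$.

Let $\sigma=\Theta(1/\log N)$ be a power of two. A dyadic grid of $(\log N)^{O(1)}$ values $\mu\in[3/4,5/4]$ then contains one with $|u_\sigma^{(p)}(\mu)|\ge c_0$. We compute $\Delta$ for every grid value, giving $Y_m$ mean $\mu$ and standard deviation $\sigma$. The event $Y_m\notin[1/2,2]$ has probability $N^{-\omega(1)}$.

On $\mathcal E$ and for $Y_m\in[1/2,2]$, Lemma 3 gives
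$$\mathrm{HI}(Y,P^J)=aY_m+c+\tau\sum_{i\in J}V_i .$$
Here $a=1+O(N^{-1/2})$ and $c=O(N^{-1/2})$, and $a$, $c$ and the $V_i$ depend only on $Y_1,\dots,Y_{m-1}$. Integrating out $Y_m$ turns the utility into $u_{a\sigma}\big(a\mu+c+\tau\sum_{i\in J}V_i\big)$, up to $N^{-\omega(1)}$. Identity (3) and the derivative bounds again give (4), now with $D=u_\sigma^{(p)}(\mu)$.

**The decision.** If there is no solution, every computed $\Delta$ is $N^{-\omega(1)}$ in absolute value. If there is one, some $|\Delta|$ is $\Omega(\tau^pN^{-d})$, which is at least $N^{-O(1)}$. Thus $O(\log N)$ bits distinguish the cases. ∎

### 5.3 Consequences for the Time Complexity

**Theorem 3.** Let $m\ge4$, let $u$ be a non-polynomial utility, and define $d$ by (2). Suppose that Problem 1 can be solved in time $O^*(n^\alpha)$, with $\alpha\ge1$.

(a) For every fixed $r\ge1$, an $rd$-clique in a graph with $\nu$ vertices can be detected in time $\tilde O(\nu^{(r+1)\alpha})$. The reduction is combinatorial.

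(b) For every $\varepsilon>0$, $\lfloor m/2\rfloor$-SAT on $\nu$ variables can be solved in time $O(2^{(\alpha/d+\varepsilon)\nu})$.

*Proof.* (a) Take $k=2$ and add isolated vertices until $\nu$ is a power of two. Let each coordinate of $x$ encode $r$ vertices, so that $N=\nu^r$. For each pair of the $rd$ positions, require the two vertices to be adjacent. This constraint is the disjunction, over all vertices $v$, of "the first is $v$ and the second is a neighbor of $v$". There are constantly many constraints, and $L=O(\nu)$. Lemma 4 applies with $O(\nu^{r+1})$ points.

(b) Take $k=\lfloor m/2\rfloor$ and a large constant $r$. After padding, divide the variables into $rd$ groups of equal size. Let each coordinate encode an assignment to $r$ groups, so that $N=2^{\nu/d}$. For every set of $k$ groups, require all clauses on these groups to be satisfied. This covers every clause. Each constraint is a disjunction over at most $N^{k/r}$ assignments to its groups, and each assignment is a condition on at most $k$ coordinates. Lemma 4 gives time $\tilde O(N^{(1+k/r)\alpha})$, which suffices for large $r$. ∎

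**Corollary 1.**

(a) Under the combinatorial clique hypothesis, the exponents in Theorems 1 and 2 are optimal among combinatorial algorithms for every $m\ge4$.

(b) Under SETH, for every $\varepsilon>0$ there is an $m_0$ such that, for $m\ge m_0$, no non-polynomial utility admits an algorithm with time $O^*(n^{(1-\varepsilon)m})$.

*Proof.* If $\alpha<d$, then $(r+1)\alpha<rd$ for large $r$, which proves (a). For large $m$, an exponent $\alpha=(1-\varepsilon)m$ has $\alpha/d\le1-\varepsilon/2$. Theorem 3(b) contradicts SETH once $\lfloor m/2\rfloor$ is large enough in terms of $\varepsilon$. ∎

## 6 A Lower Bound for the 3-D Distribution

Three dimensions leave no room for the slots of Lemma 3. Instead, we make the improvement locally a sum of three univariate functions. Its distribution is then locally a convolution.

**Theorem 4.** If $\Pr[\mathrm{HI}(Y,P)>\delta]$ can be computed for $m=3$ in time $O^*(n^\alpha)$, with $\alpha\ge1$, then 3SUM can be solved in time $\tilde O(n^\alpha)$.

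*Proof.* Let $A_1,A_2,A_3\subset(-U,U)$ be the integer sets, where $U=n^{O(1)}$ is an integer. Let $Z$ be the number of triples with sum zero.

**Counting by convolution.** Let $\psi$ equal $1$ on $[-1/4,0)$, $-1$ on $[0,1/4)$, and $0$ elsewhere. Put $\psi_j=\sum_{a\in A_j}\psi(\cdot-a)$. Then
$$\int_{s_1+s_2+s_3>0}\psi_1(s_1)\psi_2(s_2)\psi_3(s_3)\,ds=\frac Z{64}.\tag{5}$$
Indeed, for a triple with nonzero sum, the sign of $s_1+s_2+s_3$ is constant on the corresponding support, so the triple contributes zero. A sum of three independent uniform variables on $[0,1]$ exceeds $2$ with probability $1/6$ and exceeds $1$ with probability $5/6$. A triple with sum zero therefore contributes $4^{-3}(-3\cdot\frac16+3\cdot\frac56-1)=1/64$.

Put $\tau=1/(24n)$. Let $f_j^0$ be the step function on $[-U,U]$ that starts at $4/3-\tau$ and drops by $2\tau$ at $a$ and $a\pm1/4$, for each $a\in A_j$. Put $f_j^1=f_j^0+\tau\psi_j$. Both functions are nonincreasing, take values in $[1,4/3]$, and have the same integral $\ell_j=O(U)$.

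Let $g_j^i:[0,\ell_j]\to[-U,U]$ be the inverse of $s\mapsto\int_{-U}^sf_j^i$. It is convex and piecewise linear, with slopes in $[3/4,1]$. Its first slope does not depend on $i$.

**The fronts.** For $i=(i_1,i_2,i_3)\in\{0,1\}^3$, let $P_i$ contain $(\frac12,\frac12,\frac12)$ and one point for each linear piece of each $g_j^{i_j}$. If the piece has right end $\xi$ and slope $s$, the coordinates $j,j+1,j+2$ of this point, taken cyclically, are
$$1+\rho\xi,\qquad 2(1-s),\qquad \tfrac12,\qquad\text{where }\rho=(nU)^{-4}.$$
Outside $[0,\frac12]^3$, the three families dominate disjoint regions. The cross-section of the $j$-th region at $z_j=1+\rho x$ has area $1-(g_j^{i_j})'(x)$.

Let $B$ be the box of points $y=\mathbf 1+\rho x$ with $0\le x_j\le\ell_j$. Subtracting the dominated volume from $y_1y_2y_3$ shows that on $B$
$$\mathrm{HI}(y,P_i)=\delta+\rho\sum_jg_j^{i_j}(x_j)+O(\rho^2U^2),\tag{6}$$
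where $\delta=\mathrm{HI}(\mathbf 1,P_i)+3\rho U\ge1/2$ does not depend on $i$.

**The difference.** Take all means and standard deviations equal to $1$, and put
$$\Delta=\sum_i(-1)^{3-i_1-i_2-i_3}\Pr[\mathrm{HI}(Y,P_i)>\delta].$$
If $y_j<1$, then $\mathrm{HI}(y,P_i)$ does not depend on $i_j$. The same holds if $y\ge\mathbf 1$ and $y_j>1+\rho\ell_j$, because $g_j^0$ and $g_j^1$ agree at both ends. Hence only $B$ contributes to $\Delta$.

Dropping the error term in (6) changes each event on a set of $x$-volume $O(\rho U^4)$. The density on $B$ is $(2\pi)^{-3/2}(1+O(\rho^2U^2))$. Substitute $s_j=g_j^{i_j}(x_j)$, so that $dx_j=f_j^{i_j}(s_j)\,ds_j$. The alternating sum of the products of the $f_j^{i_j}$ is $\tau^3\psi_1\psi_2\psi_3$, and (5) gives
$$\Delta=(2\pi)^{-3/2}\rho^3\Big(\frac{\tau^3Z}{64}+O(n^{-4})\Big).$$
For large $n$, this determines whether $Z=0$.

**Rounding.** Rounding the points and $\delta$ to $b$ bits changes $\mathrm{HI}-\delta$ uniformly by at most some $\varepsilon=O(2^{-b})$. As a function of $y_1\ge0$, the improvement vanishes at zero. It is also convex, since its derivative is a nondecreasing cross-section. The values of $y_1$ with $|\mathrm{HI}-\delta|\le\varepsilon$ therefore lie in an interval $[t,(1+O(\varepsilon))t]$, which has probability $O(\varepsilon)$. Thus $b=O(\log n)$ suffices. The reduction uses eight fronts with $O(n)$ points each. ∎

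## 7 Calculating the Moments

Lemma 4 needs a nonvanishing derivative of high order, which a fixed polynomial does not have. Moments can indeed be computed without visiting the whole grid.

We use two published results. First, $\mathrm{DomSet}(P)$ can be divided into $O(n^{\lfloor m/2\rfloor})$ boxes with disjoint interiors and grid vertices as corners, in $\tilde O(n^{\lfloor m/2\rfloor})$ operations [15]. Second, suppose three tables have at most $M$ rows each and every attribute occurs in at least two of them. Then their join can be listed in $\tilde O(M^{3/2})$ operations [16].

**Theorem 5.** Fix $m\ge2$.

(a) For $p=2,3$, the moment $\mathbb E\,\mathrm{HI}^p$ can be computed in time $O^*(n^{p\lfloor m/2\rfloor/2})$. The variance takes time $O^*(n^{\lfloor m/2\rfloor})$.

(b) Assume (H). For every fixed $p\ge3$, the moment can be computed in time $O^*(n^{(1-c_p)m})$, where $c_p=\varepsilon_p/(4p)$.

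*Proof.* Put $M=n^{\lfloor m/2\rfloor}$. The box decomposition writes $\mathrm{HI}(y,P)$ as a signed sum of $O(M)$ products $\prod_j(y_j-v_j)^+$, where $v$ is a grid vertex. Integrating term by term gives the mean in time $O^*(M)$.

Number the grid intervals of each axis in binary, with $\beta=m\lceil\log_2(n+1)\rceil$ bits in total. The condition $y_j\ge v_j$ selects a disjoint union of $O(\log n)$ dyadic ranges of indices. Each range is specified by a prefix of the index.

Expand the products, and group the summands by their monomial in $y$ and their vector of prefix lengths. The improvement becomes a sum of $O^*(1)$ expressions. Each is a monomial times a table that is indexed by prefixes and has $O(M)$ nonzero entries.

Now expand the $p$-th power and integrate. By independence, each summand is a sum over cells of a product of $p$ tables and one weight per axis. The weights are truncated Gaussian moments and are computed to $O(b)$ bits. On each axis, sum the weights over the bits beyond the longest prefix in use, and absorb the result into a table that uses this prefix. Up to known powers of two, we are left with $O^*(1)$ sums
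$$\sum_{x\in\{0,1\}^\beta}\ \prod_{i=1}^pF_i(x|_{B_i}),\tag{7}$$
where $B_i$ is a set of bit positions and $F_i$ has $O(M)$ nonzero entries of $O(b)$ bits.

(a) Sum out the bits that occur in at most one table. For $p=2$, what remains is the inner product of two sparse tables, which is found by sorting. For $p=3$, list the join.

(b) Suppose some $B_i$ has at least $3\beta/4$ elements. Enumerate the nonzero entries of $F_i$ and all values of the other bits. Since $M\le2^{\beta/2}$, this takes time $O^*(2^{3\beta/4})$.

Otherwise every $B_i$ misses at least $\beta/4$ positions. Choose greedily pairwise disjoint sets $D_i$ of $\lfloor\beta/(4p)\rfloor$ positions with $D_i\cap B_i=\emptyset$, and put $K=2^{|D_1|}$. Fix the bits outside their union. Then (7) is a sum over $p$ variables with $K$ values each, and the $i$-th factor does not depend on the $i$-th variable.

Splitting the entries by sign and binary digit turns this sum into $O^*(1)$ counting problems of the form in (H). Each can be written down in time $O^*(K^{p-1})$. The total time is
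$$O^*\big(2^\beta K^{-p}\cdot K^{p-\varepsilon_p}\big)=O^*\big(n^{(1-c_p)m}\big).\qquad∎$$

## 8 Conclusion and Future Work

For any fixed number of independent Gaussian objectives, a value of the distribution function of the hypervolume improvement can be computed in time $O^*(n^{m-1})$. For $m\ge4$, this exponent is optimal among combinatorial algorithms under the clique hypothesis. In the same sense, the full grid of Hupkens, Emmerich and Deutz is optimal for the square root, logarithmic and exponential utilities.

For unrestricted algorithms, SETH and (H) together give a dichotomy. Every polynomial utility with rational coefficients allows a constant fraction of the grid exponent to be saved, and no non-polynomial utility does as $m$ grows. A difference appears already for three objectives, where the mean and variance take near-linear time and the distribution is 3SUM-hard.

The lower bounds require inverse polynomial accuracy, so they do not rule out Monte Carlo integration at moderate accuracy. The exact exponent for unrestricted algorithms and a given $m\ge3$ remains open, as does the best trade-off between $n$ and the error. The algorithms have not been implemented. The dependence on $b$ in Lemma 2 is a polynomial of high degree, and a practical version would need a cheaper integration rule for the mixed cells.
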